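\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm}
\newtheorem{Le}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BLTA}{\mathrm{BLTA}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}
\title{Approximate Automorphisms of Decreasing Polar Codes Are Nearly Block Lower-Triangular}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Permutation decoding needs symmetries that polar codes often lack, so the codes are modified to acquire them. The affine automorphisms of a decreasing monomial code are known to form a block lower-triangular affine (BLTA) group. This leaves open whether a permutation of a quite different kind could almost preserve the code, and so be acquired cheaply. We answer this question for all binary decreasing monomial codes of length $N=2^n\ge8$ and all $N!$ permutations. The defect of a permutation is the number of dimensions that it moves out of the code. If the swap of two adjacent stages has defect $g>0$, then every permutation of defect $\Delta$ agrees, outside a fraction $8\Delta/g$ of the positions, with a permutation that is block lower-triangular at that stage. If one specific Toffoli gate has defect $t>0$, then it agrees with an affine map outside a fraction $21\Delta/t$. For every such code, both bounds are optimal up to the absolute constants. Together they determine, within an absolute factor, the least ratio of the defect of a permutation to its distance from BLTA.
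\end{abstract}

\section{Introduction}
Polar codes \cite{arikan} achieve the capacity of symmetric binary-input channels under successive cancellation (SC) decoding. At practical lengths they are usually combined with list decoding \cite{tal} and with extra parity checks \cite{niu,trifonov}. Permutation-based SC (PSC) decoding \cite{kamenev,ae} avoids the sorting that list decoding requires. It runs independent SC decoders on permuted copies of the received word, and it therefore depends on a supply of suitable permutations.

The search for these permutations has concentrated on affine maps. Bardet \emph{et al.} \cite{bardet} described polar and Reed-Muller (RM) codes as decreasing monomial codes and showed that they are invariant under the lower-triangular affine (LTA) group. This group is absorbed by SC decoding \cite{ae}. Geiselhart \emph{et al.} \cite{geiselhart} enlarged it to the BLTA group, and Li \emph{et al.} \cite{li} proved that there are no other affine automorphisms. Ye \emph{et al.} \cite{ye} determined the SC-invariant ones. Ivanov and Urbanke \cite{ivanov} showed that polar codes have few affine automorphisms beyond LTA. Non-affine automorphisms were observed in \cite{pillet} and classified for some special families in \cite{ma}.

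In practice one therefore uses stage permutations that do not quite preserve the code \cite{kamenev}, or changes the code until it has a chosen affine symmetry \cite{pillet,bioglio}. The theorem of \cite{li} does not tell us whether this is the right place to look, and neither would a description of the full automorphism group. Among the $N!$ permutations there might be one that rearranges the SC decoder completely and becomes an automorphism after a change of a few dimensions. To our knowledge this has not been ruled out even for RM codes.

In this paper we extend the theorem of \cite{li} to permutations that need be neither affine nor automorphisms. For every decreasing monomial code, and up to an absolute constant, the cheapest way to break the block triangular structure is to swap two adjacent stages. The cheapest way to be non-affine is a single Toffoli gate. Here the price is the number of dimensions lost, divided by the fraction of positions on which the structure is broken. One consequence is that a capacity-achieving polar code must be changed in $\Omega(N)$ dimensions to gain any automorphism that alters a constant fraction of the pairs in the first SC stage.

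The proof measures how far a componentwise product moves a code out of itself. For a binary multiplier this measure is a trellis state dimension \cite{forney}, and products of codes are a familiar tool for recognizing RM codes \cite{chizhov}. We also use Wei's bound on generalized Hamming weights \cite{wei}, adapted to decreasing monomial codes, and the linearity test of \cite{blr,bellare}. The main new step is to take a multiplier with indeterminate coefficients. It can be specialized differently on each subcube, which keeps errors from accumulating over the $n$ stages.

Section II recalls the background. Section III states and proves the results, and Section IV concludes.

\section{Background}

\subsection{Polar Codes as Monomial Codes}
Let $N=2^n$. Positions are points $x=(x_0,\dots,x_{n-1})\in\F^n$, and words are functions on $\F^n$. A set $M$ of squarefree monomials spans a code $C(M)$ of dimension $|M|$.

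Let $W$ be a symmetric binary-input discrete memoryless channel, with capacity $I(W)$ and Bhattacharyya parameter $Z(W)$. The synthetic channel of a monomial is obtained from $W$ as follows. For $k=n-1,\dots,0$, in this order, apply the minus transform if $x_k$ occurs in the monomial and the plus transform if it does not. A polar code takes for $M$ the monomials whose channels have $Z$ below a threshold.

\subsection{Decreasing Monomial Codes}
The set $M$ is \emph{decreasing} if it is closed under deleting a variable from a monomial, and under replacing a variable by an unused variable of smaller index. Polar codes are decreasing \cite{bardet,schurch}, and so is $RM(r,n)$, which takes all monomials of degree at most $r$.

Let $T$ be a set of variables and $A$ a monomial in the other variables. The \emph{section} $M_A$ consists of the monomials $B$ in the variables $T$ with $AB\in M$. Sections of a decreasing set are decreasing. When $T$ omits only $x_k$, we write $M^0=M_1$ and $M^1=M_{x_k}$, so that $M^1\subseteq M^0$.

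\subsection{Automorphisms of Decreasing Monomial Codes}
For a permutation $\pi$ of $\F^n$ and a code $C$, let $C^\pi=\{f\circ\pi:f\in C\}$. Then $\pi\in\Aut(C)$ means $C^\pi=C$.

A \emph{$j$-fiber} is a set of $2^{n-j}$ positions with given values of $x_0,\dots,x_{j-1}$. A permutation is \emph{$j$-triangular} if it maps $j$-fibers to $j$-fibers. Equivalently, its first $j$ outputs depend only on its first $j$ inputs. LTA consists of the affine permutations that are $j$-triangular for all $j$.

Call $j\in\{1,\dots,n-1\}$ a \emph{boundary} of $M$ if swapping $x_{j-1}$ and $x_j$ does not preserve $M$. The group $\BLTA$ of $M$ consists of the affine permutations that are $j$-triangular at every boundary. For decreasing $M$ it is contained in $\Aut(C(M))$ \cite{bardet,geiselhart}, and it contains every affine automorphism \cite{li}.

\subsection{Permutation-based SC Decoding}
The first $\ell$ stages of an SC decoder combine the received symbols within each $(n-\ell)$-fiber. Suppose $\pi$ is $j$-triangular for all $j\ge n-\ell$. Then the PSC branch of $\pi$ combines, in these stages, the same groups of symbols as the original decoder. To regroup the symbols, a permutation has to violate triangularity.

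\section{Analysis on Approximate Automorphisms of Decreasing Monomial Codes}

\subsection{Notations and Definitions}
Throughout, $M$ is decreasing and $C=C(M)$. The \emph{defect} of a permutation is
$$\Delta(\pi)=\dim C-\dim(C\cap C^\pi).$$
Let $d_S(C,D)=\dim(C+D)-\dim(C\cap D)$ be the subspace distance, so that $d_S(C,C^\pi)=2\Delta(\pi)$. If $\pi$ is an automorphism of any linear code $D$, the triangle inequality gives
\begin{equation}\label{price}
d_S(C,D)\ge\Delta(\pi).
\end{equation}
For an involution, $D=C\cap C^\pi$ attains equality. This is the sense in which $\Delta(\pi)$ is the price of the symmetry $\pi$.

For two maps on $\F^n$, let $\dist$ be the fraction of points where they differ.

Let $\sigma_j$ swap $x_{j-1}$ and $x_j$. For $0\le i\le n-3$, let $\tau_i$ be the Toffoli gate that replaces $x_{n-1}$ by $x_{n-1}+x_ix_{i+1}$. Define
\begin{align*}
b_k&=\#\{A: A\in M,\ x_kA\notin M\},\\
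g_j&=\#\{A: x_{j-1}A\in M,\ x_jA\notin M\},\\
t_i&=\#\{A: x_{n-1}A\in M,\ x_ix_{i+1}A\notin M\}.
\end{align*}
In each line, $A$ runs over the monomials free of the displayed variables. Applying the two permutations to the monomials of $M$ shows that
$$\Delta(\sigma_j)=g_j,\qquad \Delta(\tau_i)=t_i.$$
In particular, $j$ is a boundary if and only if $g_j>0$. The three counts are \emph{additive}: if $T$ contains the displayed variables, the count for $M$ is the sum of the counts for its sections on $T$.

\subsection{Analysis on Approximate Automorphisms}
In the three theorems below, $M$ is any decreasing set in $n\ge3$ variables and $\pi$ is any permutation of $\F^n$.

\begin{theo}\label{main}
Let $\gamma$ be the minimum of $t_0$ and all positive $g_j$. Then
$$\Delta(\pi)\ge\frac{\gamma}{58}\,\dist(\pi,\BLTA).$$
Some permutation $\pi_0\notin\BLTA$ satisfies
$$\Delta(\pi_0)\le4\gamma\,\dist(\pi_0,\BLTA).$$
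\end{theo}

For $RM(r,n)$ with $1\le r\le n-2$, there are no boundaries and $\gamma=\binom{n-3}{r-1}$. Taking $\Delta=0$ shows that the equality $\Aut(C)=\BLTA$, conjectured in \cite{geiselhart}, holds exactly when $t_0>0$.

When $t_0=0$, the first inequality of Theorem~\ref{main} says nothing. The next two theorems are more precise and remain informative in that case.

\begin{theo}\label{tri}
Let $J$ be any set of boundaries. There is a permutation $\pi'$ that is $j$-triangular for all $j\in J$ and satisfies
$$\dist(\pi,\pi')\le 8\,\Delta(\pi)\sum_{j\in J}\frac1{g_j}.$$
\end{theo}

\begin{theo}\label{aff}
Let $0\le i\le n-3$ and $t_i>0$. There is a map $a:\F^n\to\F^n$ that is affine on each $i$-fiber and satisfies
$$\dist(\pi,a)\le 21\,\Delta(\pi)/t_i.$$
\end{theo}

For affine $\pi$ with $\Delta(\pi)=0$, Theorem~\ref{tri} is the theorem of \cite{li}.

The swap $\sigma_j$ has distance at least $1/2$ from every $j$-triangular permutation. The gate $\tau_i$ has distance at least $1/4$ from every map that is affine on the $i$-fibers. So, whatever the code, the constant $8$ for a single boundary cannot be lowered below $1/2$, and the constant $21$ cannot be lowered below $1/4$.

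\begin{proof}[Proof that Theorems \ref{tri} and \ref{aff} imply Theorem \ref{main}]
For $\pi_0$, take $\tau_0$ or a boundary swap, whichever has defect $\gamma$.

For the first inequality we may assume $\gamma>0$ and $\delta=\Delta(\pi)/\gamma<1/58$. Theorem~\ref{aff} with $i=0$ gives an affine map $a$ with $\dist(\pi,a)\le21\delta<1/2$. Its image contains more than half of the points, so $a$ is a permutation.

Suppose $a$ is not $j$-triangular at some boundary $j$. Then its first $j$ outputs form a nonconstant affine map on every $j$-fiber. Hence $a$ has distance at least $1/2$ from all $j$-triangular permutations. But by Theorem~\ref{tri}, one of them is within $29\delta<1/2$ of $a$. Therefore $a\in\BLTA$.
\end{proof}

To prove Theorem~\ref{tri}, we need a definition and six lemmas. The lemmas are also applied to sections, so they do not assume $n\ge3$.

A \emph{coloring} is a map $c=(c_0,\dots,c_{j-1}):\F^n\to\F^j$. Let $\theta_0,\dots,\theta_{j-1}$ be indeterminates, and extend all codes to the field $\mathbb K=\F(\theta_0,\dots,\theta_{j-1})$. With componentwise multiplication, put
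$$\xi=\sum_{k<j}\theta_kc_k,\qquad \lambda_M(c)=\dim(C+\xi C)-\dim C.$$
Thus $\lambda_M(c)$ is the codimension in $C$ of the \emph{kernel} $\{f\in C:\xi f\in C\}$. Boolean functions are the case $j=1$.

For $S\subseteq\F^n$, let $\rk_M(S)$ be the dimension of the restriction of $C$ to $S$. The letter $\chi$ always denotes a linear functional on the space of colors.

\begin{Le}\label{basic}
(a) If $c$ consists of the first $j$ outputs of a permutation $\pi$, where $1\le j\le n$, then
$$\lambda_M(c)\le b_{j-1}+2\Delta(\pi).$$
(b) $\lambda_M(c)\ge\lambda_M(\chi\circ c)$ for every $c$ and $\chi$.\\
(c) If $h$ is Boolean with support $S$, then
$$\lambda_M(h)=\rk_M(S)+\rk_M(S^c)-|M|.$$
\end{Le}
\begin{proof}
(a) First let $\pi$ be the identity, so $\xi=\sum_{k<j}\theta_kx_k$. Form $M^0,M^1$ with respect to $x_{j-1}$. If $A\in M^1$ and $k<j$, then $x_kA\in M$. Also $\xi^2=\sum_{k<j}\theta_k^2x_k$. Hence $A$, $\xi A$ and $\xi^2A$ all lie in $C$. The kernel therefore contains the functions $A$ and $\xi A$ for $A\in M^1$. They are independent, as the coefficients of the monomials $x_{j-1}A$ show. So $\lambda_M(c)\le|M|-2|M^1|=b_{j-1}$.

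For general $\pi$, the same bound holds for the code $C^\pi$ and the multiplier $\xi'=\xi\circ\pi$. Adding one generator to a code $D$ changes $\dim(D+\xi'D)-\dim D$ by at most $1$. Since $d_S(C,C^\pi)=2\Delta(\pi)$, the claim follows.

(b) Let $G_k$ be the binary matrix of multiplication by $c_k$, as a map $C\to\F^N/C$. Then $\lambda_M(c)$ is the rank of $\sum\theta_kG_k$. Substituting binary values for the $\theta_k$ cannot increase this rank.

(c) The kernel is the direct sum of the subcodes supported in $S$ and in $S^c$. Their dimensions are $|M|-\rk_M(S^c)$ and $|M|-\rk_M(S)$.
\end{proof}

\begin{Le}\label{restrict}
(a) Let $S_0,S_1$ be the parts of $S$ with $x_k=0,1$. For each $e\in\{0,1\}$,
$$\rk_M(S)\ge\rk_{M^0}(S_e)+\rk_{M^1}(S_{1-e}).$$
(b) Let $y$ be a uniform assignment to the variables outside a set $T$, and let $c_y$ be the resulting restriction of $c$. Then, summing over the sections on $T$,
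$$\lambda_M(c)\ge\sum_A\E_y\,\lambda_{M_A}(c_y).$$
\end{Le}
\begin{proof}
For either value of $e$, the restriction of $C$ to the half $x_k=e$ is $C(M^0)$. The words that vanish on this half form $C(M^1)$ on the other half. Applying these two facts to the subcode that vanishes on $S$ gives (a).

Likewise, restriction to $x_k=e$ maps the kernel for $M$ into the kernel for $M^0$. If $f$ is in the kernel and vanishes on this half, then so does $\xi f$. The other half of $f$ is then in the kernel for $M^1$. Hence
$$\lambda_M(c)\ge\lambda_{M^0}(c|_{x_k=e})+\lambda_{M^1}(c|_{x_k=1-e}).$$
Average over $e$, and repeat for every variable outside $T$.
\end{proof}

The same averaging in (a), over all variables, gives
\begin{equation}\label{dense}
\rk_M(S)\ge|M|\,|S|/N.
\end{equation}

Number the monomials and the points from $0$ to $N-1$ by their binary vectors, with $x_0$ as the most significant digit. Let $L_M[s]$ count the monomials of $M$ with number below $s$. The next lemma is due to Wei \cite{wei} for RM codes. We include the proof for decreasing sets.

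\begin{Le}\label{wei}
$\rk_M(S)\ge L_M[\,|S|\,]$ for every $S$.
\end{Le}
\begin{proof}
The case $n=0$ is clear. Split along $x_0$, and in Lemma~\ref{restrict}(a) assign the larger part of $S$ to $M^0$. By induction it suffices to prove
\begin{equation}\label{merge}
L_{M^0}[p]+L_{M^1}[q]\ge L_M[p+q]\quad(0\le q\le p\le N/2).
\end{equation}
For $n=1$ this is an equality. For $n\ge2$, let $M'$ and $M''$ be the sections without and with $x_{n-1}$. They correspond to the even and the odd numbers. By (\ref{merge}) in $n-1$ variables, the left side is at least
$$L_{M'}\big[\lceil p/2\rceil+\lceil q/2\rceil\big]+L_{M''}\big[\lfloor p/2\rfloor+\lfloor q/2\rfloor\big].$$
This equals $L_M[p+q]$ unless $p$ and $q$ are both odd. In that case it counts monomial $p+q$ in place of monomial $p+q-1$. The former arises from the latter by replacing a nonempty product $x_{k+1}\cdots x_{n-1}$ by $x_k$. So it lies in $M$ whenever the latter does.
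\end{proof}

Write $L_M(w)=L_M[wN]$ when $wN$ is an integer. For a binary string $u$, let $m_u$ count the monomials of $M$ whose exponent vector starts with $u$.

The number $L_M[s]$ is the rank of the first $s$ points. Indeed, the first $s$ monomials are independent on these points, and the other monomials vanish there. So $L_M(w)\ge w|M|$ by (\ref{dense}). Applying this to the sections on $x_k,\dots,x_{n-1}$ gives the \emph{interpolation rule}: between consecutive multiples of $2^{-k}$, the function $L_M$ is at least its linear interpolant.

For a Boolean function $h$, let $w$ be the density of its support, and let $w_0,w_1$ be the densities on the halves $x_0=0,1$. Put
$$\|h\|=\min(w_0,1-w_0)+\min(w_1,1-w_1).$$
Each term is a distance from the constant functions, so $\|h+h'\|\le\|h\|+\|h'\|$. Call $h$ \emph{split} if one of $w_0,w_1$ is at least $1/2$ and the other is at most $1/2$. Call $h$ \emph{admissible} if $3/16\le w\le13/16$. Every split function is admissible.

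\begin{Le}\label{boolean}
Let $n\ge2$.\\
(a) If $h$ is split, then $\lambda_M(h)\ge b_0+2g_1\|h\|$.\\
(b) If $h$ is admissible but not split, then $\lambda_M(h)\ge b_0+g_1/2$.
\end{Le}
\begin{proof}
Appending variables that occur in neither $M$ nor $h$ changes none of these quantities, so assume $n\ge4$. Note that
$$b_0=m_0-m_1,\quad g_1=m_{10}-m_{01},\quad b_1=b_0+2g_1.$$

(a) Let the two densities be $1-\alpha$ and $\beta$, with $\alpha,\beta\le1/2$. Lemmas \ref{restrict}(a) and \ref{wei} and the interpolation rule give
\begin{align*}
\rk_M(S)&\ge L_{M^0}(1-\alpha)+L_{M^1}(\beta)\\
&\ge m_0-2\alpha m_{01}+2\beta m_{10}.
\end{align*}
The same holds for $S^c$ with $\alpha$ and $\beta$ exchanged. By Lemma~\ref{basic}(c), $\lambda_M(h)\ge b_0+2g_1(\alpha+\beta)$.

(b) By Lemmas \ref{basic}(c) and \ref{wei},
$$\lambda_M(h)\ge\Psi(w):=L_M(w)+L_M(1-w)-|M|.$$
Since $m_{1100}\ge m_{0011}$, we have
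\begin{align*}
\Psi(1/2)&=b_0,\\
\Psi(1/4)&=m_{00}-m_{11}=b_0+g_1,\\
\Psi(3/16)&=\Psi(1/4)+m_{1100}-m_{0011}\ge b_0+g_1.
\end{align*}
The interpolation rule and $\Psi(w)=\Psi(1-w)$ now give
\begin{align}
\lambda_M(h)&\ge b_0&&(1/4\le w\le3/4),\label{flat}\\
\lambda_M(h)&\ge b_0+g_1/2&&(3/16\le w\le3/8).\label{bump}
\end{align}
After complementing $h$ if necessary, $w_0,w_1<1/2$.

\emph{Case 1}: $w\le3/8$. Then (\ref{bump}) applies.

\emph{Case 2}: $w>3/8$. Then $w_0,w_1>1/4$. Apply (\ref{flat}) to the two halves of $h$ and the two sections $M^0,M^1$, whose first variable is $x_1$. Lemma~\ref{restrict}(b) and additivity give $\lambda_M(h)\ge b_1=b_0+2g_1$.
\end{proof}

\begin{Le}\label{majority}
Let $X$ be a random vector in $\F^j$ and let $\eta<1/3$. Suppose that every $\chi(X)$ has a majority value of probability at least $1-\eta$. Then there is a vector $z$ such that this value is $\chi(z)$ for all $\chi$, and $\Pr(X\ne z)\le2\eta$.
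\end{Le}
\begin{proof}
With positive probability, $\chi$, $\chi'$ and $\chi+\chi'$ all take their majority values at $X$. So the majority value is linear in $\chi$, which defines $z$. Whenever $X\ne z$, exactly half of all $\chi$ distinguish $X$ from $z$.
\end{proof}

The next lemma is the main step.

\begin{Le}\label{color}
Let $n\ge2$, and let $c$ be a coloring in which no color occupies more than half of the points. Call a point regular if its color occupies more than half of the set $x_0=e$ in which the point lies. Let $\rho$ be the fraction of irregular points. Then
$$\lambda_M(c)\ge b_0+g_1\rho/4.$$
\end{Le}
\begin{proof}
Put $h_\chi=\chi\circ c$. By Lemma~\ref{basic}(b), it suffices to prove the bound for one $h_\chi$.

Some $h_{\chi_1}$ is admissible. Otherwise Lemma~\ref{majority} would give a color of density at least $5/8$.

If some admissible $h_\chi$ is not split, Lemma~\ref{boolean}(b) finishes the proof. So suppose that all admissible $h_\chi$ are split, and let $\eta$ be the largest $\|h_\chi\|$ among them. By Lemma~\ref{boolean}(a),
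$$\lambda_M(c)\ge b_0+2g_1\eta.$$
This suffices if $\eta\ge1/8$. We now assume $\eta<1/8$ and show that $\eta\ge\rho$.

Let $h_\chi$ be inadmissible. It differs from a constant on fractions of the two halves whose sum is below $3/8$. The function $h_{\chi_1}$ differs from $x_0$ or $1+x_0$ on fractions whose sum is at most $\eta$. Hence $h_{\chi+\chi_1}$ differs from $x_0$ or $1+x_0$ on less than half of each half. It is therefore split, and so $\|h_{\chi+\chi_1}\|\le\eta$. It follows that
$$\|h_\chi\|\le2\eta<1/4,$$
and this bound now holds for every $\chi$.

Apply Lemma~\ref{majority} on each half. We obtain colors $z_0,z_1$ such that $z_e$ occupies more than half of the set $x_0=e$. The regular points of that set are exactly those of color $z_e$. Since $h_{\chi_1}$ is split, $z_0\ne z_1$.

Choose $\chi$ uniformly subject to $\chi(z_0)\ne\chi(z_1)$. Then $h_\chi$ is split, so $\|h_\chi\|\le\eta$. Any color other than $z_e$ is distinguished from $z_e$ with probability at least $1/2$. The irregular fractions of the two halves sum to $2\rho$. Thus $\eta\ge\E\|h_\chi\|\ge\rho$.
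\end{proof}

\begin{proof}[Proof of Theorem \ref{tri}]
Fix $j\in J$, and let $c$ consist of the first $j$ outputs of $\pi$. Call a point $j$-regular if its color occupies more than half of its $j$-fiber. Let $\rho_j$ be the fraction of points that are not $j$-regular.

Each color occurs exactly $2^{n-j}$ times in $\F^n$. So it occupies at most half of any $(j-1)$-fiber, whatever $\pi$ does at the other stages. Lemma~\ref{color} therefore applies to every $(j-1)$-fiber and every section on $T=\{x_{j-1},\dots,x_{n-1}\}$. By Lemma~\ref{restrict}(b), additivity and Lemma~\ref{basic}(a),
$$b_{j-1}+g_j\rho_j/4\le\lambda_M(c)\le b_{j-1}+2\Delta(\pi).$$
Hence $\rho_j\le8\Delta(\pi)/g_j$.

Let $R$ be the set of points that are $j$-regular for all $j\in J$. A color cannot hold a strict majority in two different $j$-fibers. So, for $j\in J$, two points of $R$ lie in the same $j$-fiber if and only if their images do. This also holds for $j=n$. Thus $\pi|_R$ induces compatible partial bijections on the $j$-fibers for $j\in J\cup\{n\}$.

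Extend these bijections in increasing order of $j$. Two fibers that are matched at one level contain equally many fibers of the next level, so the unmatched ones can be paired arbitrarily. At level $n$ we obtain a permutation $\pi'$ that agrees with $\pi$ on $R$ and is $j$-triangular for all $j\in J$. Finally, $\dist(\pi,\pi')\le\sum_{j\in J}\rho_j$.
\end{proof}

Theorem~\ref{aff} needs two more lemmas.

\begin{Le}\label{cube}
Let $c$ be an injective coloring.\\
(a) $\lambda_M(c)\ge b_{n-1}$.\\
(b) If $C(M)=RM(1,3)$ and $c$ is not affine, then $\lambda_M(c)\ge b_2+1=3$.
\end{Le}
\begin{proof}
(a) Use Lemma~\ref{restrict}(b) with $T=\{x_{n-1}\}$. Exactly $b_{n-1}$ sections equal $\{1\}$. For these, two distinct colors give $\lambda=1$.

(b) The colors of some affine plane have a nonzero sum $z$. For the half of all $\chi$ with $\chi(z)=1$, the function $h_\chi=\chi\circ c$ is not affine. Injectivity gives
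$$\E_\chi\big(\E_x(-1)^{h_\chi(x)}\big)^2=\Pr_{x,x'}\big(c(x)=c(x')\big)=1/8.$$
The square is $1$ for $\chi=0$. It is at least $1/4$ if the weight of $h_\chi$ is at most $2$ or at least $6$. So some non-affine $h_\chi$ has weight $3$, $4$ or $5$.

In $RM(1,3)$, any three points have rank $3$, and any set that is not contained in a plane has rank $4$. Lemma~\ref{basic}(c) gives $\lambda_M(h_\chi)\ge3+4-4=3$, and Lemma~\ref{basic}(b) applies.
\end{proof}

For a map $f$ between binary vector spaces, write
$$D_f(x;u,v)=f(x)+f(x+u)+f(x+v)+f(x+u+v).$$
The following is the standard linearity test \cite{blr}, with the Fourier analysis of \cite{bellare}.

\begin{Le}\label{test}
If $D_f(x;u,v)\ne0$ with probability $\varepsilon$ for uniform $x,u,v$, then $f$ is within distance $6\varepsilon$ of an affine map.
\end{Le}
\begin{proof}
We may assume $\varepsilon<1/6$. Let $\varepsilon_\chi\le\varepsilon$ be the corresponding probability for $\chi\circ f$. Its mean over $\chi$ is $\varepsilon/2$. For $F=(-1)^{\chi\circ f}$, Parseval's identity gives
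$$1-2\varepsilon_\chi=\sum_s\hat F(s)^4\le\max_s|\hat F(s)|.$$
So $\chi\circ f$ is within $\varepsilon_\chi$ of an affine function $a_\chi$. The affine function $a_\chi+a_{\chi'}+a_{\chi+\chi'}$ has density below $1/2$, and is therefore zero. Thus $a_\chi=\chi\circ a$ for one affine map $a$, and $\dist(f,a)\le2\E\varepsilon_\chi=\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{aff}]
Put $\varepsilon=2\Delta(\pi)/t_i$ and $T=\{x_i,x_{i+1},x_{n-1}\}$. The only decreasing set on $T$ that contains $x_{n-1}$ but not $x_ix_{i+1}$ is the one that spans $RM(1,3)$. So exactly $t_i$ sections on $T$ are of this kind.

Let $\varphi$ be a linear map in LTA, and let $c=\pi\circ\varphi$. This is an injective coloring, and $\Delta(\pi\circ\varphi)=\Delta(\pi)$. Lemmas \ref{restrict}(b), \ref{cube} and \ref{basic}(a) give
\begin{align*}
b_{n-1}+t_i\Pr_y(c_y\text{ is not affine})&\le\lambda_M(c)\\
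&\le b_{n-1}+2\Delta(\pi).
\end{align*}
So $c_y$ is affine with probability at least $1-\varepsilon$.

Let $U$ be the space of vectors whose first $i$ coordinates vanish. For $u\in U$ put $\bar u=(u_i,u_{i+1})$. For $u,v\in U$, we bound
$$P(u,v)=\Pr_x\big(D_\pi(x;u,v)\ne0\big).$$
This quantity is symmetric in $u,v$. It is subadditive in each argument, because
$$D_\pi(x;u+u',v)=D_\pi(x;u,v)+D_\pi(x+u;u',v).$$

\emph{Case 1}: $\bar u$ and $\bar v$ are independent. The plane spanned by $u,v$ has a basis with bars $(1,0)$ and $(0,1)$. These two vectors are columns $i$ and $i+1$ of some $\varphi$ in LTA. Hence $P(u,v)\le\varepsilon$.

\emph{Case 2}: $\bar u$ and $\bar v$ are dependent but not both zero, say $\bar v\ne0$. Write $u$ as a sum of two vectors of $U$ whose bars lie outside $\{0,\bar v\}$. Case 1 gives $P(u,v)\le2\varepsilon$.

\emph{Case 3}: $\bar u=\bar v=0$. Write $v$ as a sum of two vectors of $U$ with nonzero bars. Case 2 gives $P(u,v)\le4\varepsilon$.

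For uniform $u,v\in U$, the three cases have probabilities $6/16$, $9/16$ and $1/16$. So the test of Lemma~\ref{test}, averaged over the $i$-fibers, rejects $\pi$ with probability at most $7\varepsilon/4$. Applying that lemma on each fiber gives a map $a$ with
$$\dist(\pi,a)\le6\cdot7\varepsilon/4=21\Delta(\pi)/t_i.\qedhere$$
\end{proof}

\subsection{Consequences for Modified Codes}
By (\ref{price}), the theorems constrain the automorphisms of every linear code close to $C$, whether or not it is monomial.

\begin{cor}
Let $0<I(W)<1$, and let $C_n$ be the polar code of length $N$ for $W$ with threshold $Z\le N^{-2}$. For each fixed $\ell\ge1$ there is a constant $K=K(W,\ell)$ such that the following holds for all large $n$. If $D$ is any binary linear code of length $N$, then every $\pi\in\Aut(D)$ is within distance $K\,d_S(C_n,D)/N$ of a permutation that is $j$-triangular for all $j\ge n-\ell$.
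\end{cor}
\begin{proof}
By (\ref{price}) and Theorem~\ref{tri}, it suffices to show that $g_{n-s}/N$ has a positive limit for each fixed $s\ge1$.

Fix a sign string $u$. Among the synthetic channels whose transforms begin with $u$, the fraction that meets the threshold tends to $I(W^u)$ \cite{telatar}. Hence
$$\frac{g_{n-s}}N\to2^{-s-1}\sum_{u\in\{+,-\}^{s-1}}\big(I(W^{u+-})-I(W^{u-+})\big).$$
Each channel $V=W^u$ has $0<I(V)<1$, since both transforms preserve $0<Z<1$ \cite{arikan}. Let $U_1,\dots,U_4$ be the uniform inputs of the length-four transform over $V$, and let $Y$ be its output. Swapping the two variables exchanges $U_2$ and $U_3$, so
\begin{align*}
I(V^{+-})-I(V^{-+})&=I(U_3;Y|U_1U_2)-I(U_3;Y|U_1)\\
&=I(U_2;U_3|Y,U_1).
\end{align*}
Take $U_1=0$ and outputs with likelihood ratios $V(y|1)/V(y|0)$ equal to $p,q,q,p$. The posterior matrix of $(U_2,U_3)$ is proportional to
$$\begin{pmatrix}1+p^2q^2&2pq\\2pq&p^2+q^2\end{pmatrix},$$
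whose determinant is $p^2(1-q^2)^2+q^2(1-p^2)^2$. Since $V$ is symmetric and neither perfect nor useless, it has outputs with $0<p\le1$ and with $0\le q<1$. For these the determinant is positive. So $U_2$ and $U_3$ are conditionally dependent, and every term of the sum is positive.
\end{proof}

For example, on the erasure channel with erasure probability $1/2$ we have $g_{n-1}/N\to1/32$.

When only a few parity checks are added, as with a cyclic redundancy check, the conclusion can be made exact.

\begin{cor}
Let $n\ge3$, and let $C=C(M)$ have minimum distance $d$ and $\gamma>0$. Let $D\subseteq C$ be a linear subcode of codimension less than $\gamma d/(58N)$, such that no two positions agree in all words of $D$. Then $\Aut(D)\subseteq\BLTA$.
\end{cor}
\begin{proof}
Let $\pi\in\Aut(D)$. By (\ref{price}) and Theorem~\ref{main}, some $a\in\BLTA$ differs from $\pi$ in fewer than $d$ positions. For $f\in D$, the word $f\circ\pi+f\circ a$ lies in $C$ and has weight below $d$, so it is zero. Thus the positions $\pi(x)$ and $a(x)$ agree in all words of $D$, which forces $\pi=a$.
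\end{proof}

For $RM(\lfloor n/2\rfloor,n)$, this allows a number of checks of order $\sqrt{N/n}$.

\section{Conclusion}
We have shown that the block lower-triangular structure of decreasing monomial codes is stable among all coordinate permutations, with bounds that are optimal up to absolute constants for every code. No permutation, affine or not, breaks this structure at a substantially lower price than an adjacent stage swap.

The constants have not been optimized, and the bounds are most useful for long codes. When $t_0=0$, we have not determined which triangular permutations have small defect. That remains a natural next question.

\end{document}
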